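# Order of contact and sharp iteration bounds for an FR-type algorithm on smooth monotone operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how many iterations the Fletcher–Reeves type projection method of Abubakar, Muangchoo, Ibrahim, Abubakar and Rano needs on one fixed equation, in the worst case over starting points in a ball. The operator is monotone, Lipschitz continuous, and smooth near an interior zero. Its Jacobian there has a positive definite symmetric part and satisfies a generic nonresonance condition. We attach an order of contact $m$ to the Jacobian. If $2\le m\le\infty$, reaching the residual $\varepsilon$ takes $\Theta(\varepsilon^{-(1-1/m)})$ iterations. If $m\le1$, which includes symmetric Jacobians, $O(\log^2(1/\varepsilon))$ iterations suffice. In dimension $n\ge3$, almost every Jacobian has $m\le n-1$, with equality on a nonempty open set. The generic bound $O(\varepsilon^{-(n-2)/(n-1)})$ therefore cannot be improved, even for linear equations, for any admissible choice of the parameters.

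**Mathematics Subject Classification** 65K05 · 65H10 · 90C56 · 90C60

## 1 Introduction

We are concerned with the equation

$$\vartheta(w)=0,\qquad w\in B,\tag{1}$$

where $\vartheta:\mathbb R^n\to\mathbb R^n$ is monotone and $B\subseteq\mathbb R^n$ is closed and convex.

Many derivative-free methods for (1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [8]. Abubakar et al. [1] proposed one such method, called MFRDF. Its direction is a damped form of the modified Fletcher–Reeves (FR) direction of Zhang, Zhou and Li [10], and its line search is that of Li and Li [4]. They proved that $\liminf\|\vartheta(w_k)\|=0$ for solvable Lipschitz problems, without giving a rate.

Rates for methods of this family have been studied under local error bounds, for example by Ou and Li [5] and by Jin, Wang and Deng [3]. The linear estimate in [3] needs a weight in the line search to be bounded away from zero. In MFRDF this weight is a residual and tends to zero. The inequalities of [1], combined with an error bound, then give only $O(\varepsilon^{-2})$ iterations.

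In this work we determine how far that bound can be improved for a fixed smooth operator, under Conditions 2.1–2.3 below. Near the solution the line search can accept a trial point that gives a very short projection step. The iterates then follow a linear flow, at a speed proportional to a quadratic form. Let $m$ be the highest order to which the form vanishes along a flow line. We prove the following results.

- The worst-case iteration count has exact order $\varepsilon^{-(1-1/m)}$ when $2\le m\le\infty$, and is $O(\log^2(1/\varepsilon))$ when $m\le1$ (Theorem 2.9).
- For $n\ge3$, the count is $O(\varepsilon^{-(n-2)/(n-1)})$ for almost every Jacobian. This order is attained on an open set of linear equations, even with the initial residual held at a small fixed value (Theorem 3.3).

The slow starting points depend on $\varepsilon$, but the operator does not.

Three classical ideas enter the proofs. Slow passage near a tangency is the mechanism of intermittency described by Pomeau and Manneville [7]. Our sublevel estimate combines Pólya's factorization [6] with the van der Corput argument (see [2]). The bound $m\le n-1$ is an analogue, for the matrix family arising here, of the bound on generic contacts between a vector field and a boundary [9].

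Section 2 recalls the algorithm and proves the iteration bounds. Section 3 treats generic Jacobians and constructs the examples, and Sect. 4 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $P_B$ is the projection onto $B$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, the iteration index, the starting point, or the scale $r$ used below. We write $x\asymp y$ for $cy\le x\le Cy$, and we put $1/\infty=0$.

## 2 Algorithm and convergence analysis

Write $F_k=\vartheta(w_k)$, and let $\Pi_k$ be the orthogonal projector onto $F_k^\perp$. The direction defined in [1, (8)–(10)] is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_k\Pi_kd_{k-1},\qquad \beta_k=\frac{\|F_k\|^2}{\mu\|F_k\|\|d_{k-1}\|+\|F_{k-1}\|^2}.\tag{2}$$

**Algorithm 1: MFRDF [1]**

**Input.** A point $w_0\in B$, a tolerance $\varepsilon>0$, and parameters $\varpi>0$, $0<\eta<2$, $0<\rho<1$, $t>0$, $\mu>1$. Put $\mathcal A=\{\varpi\rho^i:i=0,1,\dots\}$ and $k=0$.

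**Step 1.** Stop if $\|F_k\|\le\varepsilon$.

**Step 2.** Form $d_k$ by (2).

**Step 3.** Take the largest $\alpha_k\in\mathcal A$ for which $\varphi_k=w_k+\alpha_kd_k$ and $g_k=\vartheta(\varphi_k)$ satisfy

$$-g_k^Td_k\ge t\alpha_k\|g_k\|\|d_k\|^2.\tag{3}$$

**Step 4.** Stop if $g_k=0$. Otherwise put

$$w_{k+1}=P_B[w_k-\sigma_kg_k],\qquad \sigma_k=\eta\,\frac{g_k^T(w_k-\varphi_k)}{\|g_k\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

The parameters are arbitrary but fixed. Throughout this section we assume the following.

**Condition 2.1** The set $B$ is closed and convex, and $\vartheta$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

**Condition 2.2** There is a zero $w^*$ in the interior of $B$, near which $\vartheta$ is $C^\infty$. For $A=\vartheta'(w^*)$, the matrix $S=(A+A^T)/2$ is positive definite.

**Condition 2.3** (nonresonance) The matrices $I-\alpha A$ and $I-\alpha S$ are nonsingular for every $\alpha\in\mathcal A$.

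We translate so that $w^*=0$. This is the only zero, since $\vartheta(w)^Tw\ge\vartheta(sw)^Tw>0$ for $w\ne0$ and small $s>0$. Fix $R>0$, and let $N(\varepsilon)$ be the supremum of the number of iterations over all $w_0\in B$ with $\|w_0\|\le R$.

**Definition 2.4** For $\alpha\in\mathcal A$ and $f\ne0$, put

$$M=I-\alpha S,\qquad G=-A(I-\alpha A),\qquad h_{\alpha,f}(s)=(e^{sG}f)^TM\,e^{sG}f.$$

The *order of contact* $m(A)$ is the largest order of vanishing of $h_{\alpha,f}$ at $s=0$, over all $\alpha$ and $f$.

Each $h_{\alpha,f}$ solves a linear differential equation of order $n(n+1)/2$. Only finitely many orders can therefore occur, so the maximum, which may be $\infty$, is attained.

Write $d_k=-(F_k+e_k)$. Then (2) becomes

$$e_0=0,\qquad e_{k+1}=\beta_{k+1}\Pi_{k+1}(e_k+F_k-F_{k+1}).\tag{4}$$

It also gives $e_k\perp F_k$ and $\|e_k\|\le\|F_k\|/\mu$. Since $\|d_k\|\ge\|F_k\|$, we have

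$$\beta_{k+1}\le\theta:=\frac2{2+\mu}<1\quad\text{whenever }\frac{\|F_{k+1}\|}{\|F_k\|}\text{ is close enough to }1.\tag{5}$$

**Lemma 2.5** *The sequence $\|w_k\|$ is nonincreasing, and the stepsizes $\alpha_k$ belong to a fixed finite set. For every sufficiently small $R_0>0$, only boundedly many iterations have $\|w_k\|>R_0$. Once $\|w_k\|\le R_0$, we have $\|F_k\|\asymp\|w_k\|$, $w_{k+1}=w_k-\sigma_kg_k$, and*

$$\|w_{k+1}\|^2\le\|w_k\|^2-\frac{2-\eta}{\eta}\|w_{k+1}-w_k\|^2-c\sigma_k\|g_k\|^2.\tag{6}$$

*Proof* The definition of $\sigma_k$ gives

$$\|w_k-\sigma_kg_k\|^2=\|w_k\|^2-\frac{2-\eta}{\eta}\sigma_k^2\|g_k\|^2-2\sigma_kg_k^T\varphi_k.\tag{7}$$

Here $g_k^T\varphi_k\ge0$. Since $P_B$ is nonexpansive, $\|w_k\|$ is nonincreasing, and all trial points are bounded.

We also have $-\vartheta(w_k+\alpha d_k)^Td_k\ge\|F_k\|^2-\alpha L\|d_k\|^2$ and $\|d_k\|\asymp\|F_k\|$. Hence every $\alpha$ below a fixed constant satisfies (3).

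By (3), $\sigma_k\|g_k\|\ge\eta t\alpha_k^2\|F_k\|^2$. This is bounded below while $R_0\le\|w_k\|\le R$, so (7) bounds the number of such iterations. For $\|w_k\|\le R_0$, (7) shows that the projection is inactive. Condition 2.2 gives $\|F_k\|\asymp\|w_k\|$ and $g_k^T\varphi_k\ge c\|\varphi_k\|^2\ge c\|g_k\|^2$, which proves (6). □

Fix a stepsize $\alpha$; only finitely many will be needed. Define

$$X(w)=-\vartheta(w-\alpha\vartheta(w)),\qquad Q_0(w)=-X(w)^T\vartheta(w),\qquad Q_{j+1}=\nabla Q_j^TX.$$

These functions are smooth near $0$, and

$$X(w)=Gw+O(\|w\|^2),\qquad Q_j(w)=h^{(j)}_{\alpha,Aw}(0)+O(\|w\|^3).\tag{8}$$

Consider a pair $(w,e)$ with $r/2\le\|w\|\le2r$ and $e\perp F:=\vartheta(w)$. Put

$$g=\vartheta(w-\alpha(F+e)),\qquad a=\frac{g^T(F+e)}{r^2},\qquad E=\frac{\|e\|}r,\qquad y_j=\frac{Q_j(w)}{r^2}.$$

For bounded $E$, Lipschitz continuity gives $|a-y_0|\le CE$.

The *$\alpha$-step* from $(w,e)$ replaces $w$ by $w^+=w-\sigma g$, where $\sigma=\eta\alpha ar^2/\|g\|^2$, and updates $e$ by (4). A superscript $+$ denotes a value after this step, computed with the same $r$. The next lemma shows that, near a tangency, the FR memory $e$ either decays geometrically or is dominated by $y_0$.

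**Lemma 2.6** *For every sufficiently small $\tau>0$, there are a constant $\theta_1<1$ and a function $Z=Z_r(w,e)$, with $\tau E\le Z\le CE$, having the following properties. If $r,E,|y_0|\le\tau$, then $\|g\|\asymp r$ and, for each fixed $j$,*

$$w^+=w+\sigma X(w)+O(|\sigma|Er),\qquad y_j^+=y_j+\sigma\big(y_{j+1}+O(|\sigma|+E)\big).\tag{9}$$

*If also $|y_1|\le\tau$, then $|a-y_0|\le Z$, and:*

1. *if $Z\le y_0/2$, then $Z^+\le y_0^+/2$ and $y_0^+\asymp y_0\asymp\sigma$;*
2. *if $Z>y_0/2$ and $a>0$, then $a<3Z$ and $Z^+\le\theta_1Z$.*

*Proof* The constants in this proof do not depend on $\tau$. We have $g=(I-\alpha A)F+O(\tau r)$, so Condition 2.3 gives $\|g\|\asymp r$. Hence $|\sigma|\asymp|a|\le C\tau$. Since $g=-X(w)+O(Er)$, Taylor's formula gives (9).

Put $H=F^TMe/r^2$. We expand in $e$, using $\vartheta'=A+O(r)$ and $F^Te=0$, and obtain

$$a=y_0-\frac{2\alpha F^TSe}{r^2}+O(rE+E^2)=y_0+2H+O(\tau E).\tag{10}$$

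Now suppose that $|y_1|\le\tau$. By (8) and (9),

$$(F^+)^TMF^+=O(\tau r^2),\qquad 2F^TM(F^+-F)=\sigma r^2\big(y_1+O(\tau)\big)=O(\tau|a|r^2).$$

Let $v=e+F-F^+$, so that $\|v\|\le C(E+|a|)r$. By (4) and the first of these estimates,

$$r^2H^+=\beta^+(F^+)^TM\Pi^+v=\beta^+F^TMv+O(\tau r\|v\|).$$

The second estimate, (4) and (5) now give

$$|H^+|\le\theta|H|+C\tau(E+|a|),\qquad E^+\le\theta E+C|a|.$$

Define $Z=2|H|+C_1\tau E$ with $C_1\ge1$ sufficiently large. Together with (9) and (10), these inequalities yield

$$|a-y_0|\le Z,\qquad Z^+\le\frac{1+\theta}2Z+C\tau|a|,\qquad |y_0^+-y_0|\le C\tau|a|.$$

In case 1 we have $y_0/2\le a\le3y_0/2$. In case 2 we have $0<a\le y_0+Z<3Z$. Both conclusions follow when $\tau$ is small. □

**Lemma 2.7** *On an interval of length at most $K$, let $y_0,\dots,y_{j-1}$ be Lipschitz functions, and let $y_j$ be continuous with $|y_j|\ge b>0$. Suppose that*

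$$|y_i'-y_{i+1}|\le K|y_0|\quad\text{almost everywhere},\qquad 0\le i<j.$$

*Then the set $\{|y_0|\le\lambda\}$ has measure at most $C\lambda^{1/j}$, where $C$ depends only on $j$, $b$ and $K$.*

*Proof* The vector $y=(y_0,\dots,y_{j-1})^T$ satisfies

$$y'=\mathcal H(s)y+(0,\dots,0,y_j)^T,$$

where $\mathcal H$ is bounded and measurable, has ones on the superdiagonal, and has zeros above it.

Split the interval into boundedly many short pieces. On each piece, let $\Phi'=\mathcal H\Phi$ with $\Phi=I$ at the left endpoint. Since $\Phi$ is close to $I$, it factors as $\Phi=\Gamma U$. Here $\Gamma$ is lower triangular, $U$ is unit upper triangular, and both are Lipschitz and close to $I$. Differentiation gives

$$\Gamma^{-1}\mathcal H\Gamma-\Gamma^{-1}\Gamma'=U'U^{-1}.$$

The right side is strictly upper triangular. The left side vanishes above the superdiagonal, and its superdiagonal entries are $\Gamma_{i+1,i+1}/\Gamma_{ii}$. Hence $z=\Gamma^{-1}y$, together with $z_j:=y_j$, satisfies

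$$z_i'=\nu_iz_{i+1}\quad(0\le i<j),\qquad z_0=y_0/\Gamma_{00},$$

with continuous coefficients $\nu_i\in[1/2,2]$.

By Rolle's theorem, $z_i$ has at most $j-i$ zeros. Thus each $z_i$ with $i<j$ has at most $j$ intervals of monotonicity. It follows that

$$\operatorname{meas}\{|z_i|\le\lambda_i\}\le\operatorname{meas}\{|z_{i+1}|\le\lambda_{i+1}\}+4j\lambda_i/\lambda_{i+1}$$

for any positive $\lambda_i,\lambda_{i+1}$. Taking $\lambda_i=\frac b2x^{j-i}$ gives $\operatorname{meas}\{|z_0|\le\frac b2x^j\}\le4j^2x$ for every $x>0$. □

**Lemma 2.8** *Let $m=m(A)$, and let $r$ be sufficiently small. The number of iterations with $r/2<\|w_k\|\le r$ is $O(1)$ if $m=0$, $O(\log(1/r))$ if $m=1$, and $O(r^{-(1-1/m)})$ if $2\le m\le\infty$.*

*Proof* If $m<\infty$, compactness and (8) give $b>0$ such that

$$\max_{0\le j\le m}|y_j|\ge b\tag{11}$$

for all small $r$. Fix $\tau$ as in Lemma 2.6, with $\tau<b/2$ when $m<\infty$. Next fix $\kappa>0$ sufficiently small compared with $\tau$, and let $r\le\kappa$.

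Call a step *short* if $\|w_{k+1}-w_k\|\le\kappa r$. By (6), only boundedly many of the steps under consideration are not short. It therefore suffices to bound the length of a run of consecutive short steps.

In such a run, (4) and (5) give $E_{k+1}\le\theta E_k+L\kappa$. After discarding boundedly many initial steps, we have $E_k\le C\kappa$. Condition 2.3 then gives $\|g_k\|\asymp r$. Using (3) for the lower bound, we obtain

$$cr\le\sigma_k\asymp a_k\le C\kappa,\qquad |y_0(k)|\le C(\sigma_k+E_k)\le C\kappa,\tag{12}$$

with constants independent of $\kappa$.

Consequently $F_k^TSF_k/\|F_k\|^2=1/\alpha_k+O(\kappa)$. This quotient changes by $O(\kappa)$ in one step, and the stepsizes belong to a finite set. Hence $\alpha_k$ is constant on the run. Moreover, (6) gives $\sum\sigma_k\le C$.

By (12), the run has at most $C/r$ steps, which settles the case $m=\infty$. If $m=0$, (11) and (12) show that the run is empty.

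In the remaining cases, use (9) and $\sum\sigma_k\le C$ to split the run into boundedly many blocks, on each of which $y_1,\dots,y_m$ vary by less than $\tau/2$. There are two kinds of block.

*Case 1: $|y_1|\ge\tau/2$ throughout the block.* By (9), $y_0$ is monotone and changes by at least $\tau\sigma_k/4$ at step $k$. Put $u_k=\sigma_k+E_k$. From (12) and $E_{k+1}\le\theta E_k+C\sigma_k$, we obtain

$$\sum_{i=k}^lu_i\le C_2(u_k+u_l)$$

for all $k<l$ in the block, with a constant $C_2>1$. Removing the two end terms therefore multiplies such a sum by at most $1-1/C_2$. The full sum is bounded and each term is at least $cr$. Thus the block has $O(\log(1/r))$ steps.

*Case 2: $|y_1|\le\tau$ throughout the block.* By (11), there is an index $j$ with $2\le j\le m$ such that $|y_j|\ge b/2$ throughout. In particular, this case cannot occur when $m=1$.

While $Z>y_0/2$, Lemma 2.6 shows that $Z$ decreases geometrically and that $Z>a/3\ge cr$. This lasts for $O(\log(1/r))$ steps. On the rest of the block $Z\le y_0/2$, so

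$$\sigma_k\asymp y_0(k)\asymp y_0(k+1),\qquad E_k\le Cy_0(k).$$

Interpolate each $y_i$ linearly between the times $s_k=\sum_{l<k}\sigma_l$. By (9), the interpolants satisfy the hypotheses of Lemma 2.7. Since $y_0\ge cr$, the number of remaining steps is at most

$$C\int\frac{ds}{y_0(s)}\le C+C\int_1^{1/(cr)}x^{-1/j}\,dx\le Cr^{-(1-1/m)}.\qquad\square$$

**Theorem 2.9** *Let Conditions 2.1–2.3 hold, and let $m=m(A)$. As $\varepsilon\to0$,*

$$N(\varepsilon)=\begin{cases}O(\log(1/\varepsilon)),&m=0,\\ O(\log^2(1/\varepsilon)),&m=1,\\ \Theta(\varepsilon^{-(1-1/m)}),&2\le m\le\infty.\end{cases}$$

*Proof* Before termination we have $\|w_k\|>\varepsilon/L$. The upper bounds follow from Lemma 2.5 by summing Lemma 2.8 over $r=2^{-i}R_0\ge\varepsilon/L$.

For the lower bound, let $m\ge2$. Choose $\alpha$ and a unit vector $v$ such that $h=h_{\alpha,Av}$ vanishes to order $m$. If $m=\infty$, then $h\equiv0$. The gradient at $v$ of $w\mapsto(Aw)^TMAw$ is $2A^TMAv$, which is nonzero by Condition 2.3. Choose $u$ with $2u^TA^TMAv=1$, and put

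$$r=\frac{3\varepsilon}{\|Av\|},\qquad\lambda=\Lambda r,\qquad w_0=r(v+\lambda u),\qquad s_k=\sum_{i<k}\sigma_i.$$

Fix $\tau$ as in Lemma 2.6. We take $c_*>0$ small and $\Lambda\ge1$ large, and then $\varepsilon$ small. The constants in the following induction do not depend on $c_*$ or $\Lambda$.

We claim that, as long as $s_k\le c_*\lambda^{1/m}$,

$$\lambda/2\le y_0(k)\le2\lambda,\qquad Z_k\le y_0(k)/2,\qquad\alpha_k=\alpha,\tag{13}$$

and all the hypotheses of Lemma 2.6 hold at $(w_k,e_k)$.

Assume this for the indices $i<k$. Then $\sigma_i$, $E_i$ and $r$ are $O(\lambda)$. By (8) and (9), $w_{i+1}=e^{\sigma_iG}w_i+O(\sigma_i\lambda r)$. Summing the errors gives

$$w_k=e^{s_kG}w_0+O(s_k\lambda r),\qquad y_0(k)=h(s_k)+\lambda+O(s_k\lambda+\lambda^2+r).$$

Since $|h(s_k)|\le Cc_*\lambda$, the first assertion of (13) follows. The second follows from $Z_0=0$ and Lemma 2.6, and it implies $E_k\le\lambda/\tau$. Also, $w_k/r$ is close to $v$ and $h'(0)=0$, so $|y_1(k)|\le\tau$. Hence Lemma 2.6 applies at index $k$ and gives $a\ge\lambda/4$.

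For the stepsize $\alpha$, the left side of (3) is therefore at least $\Lambda r^3/4$, while the right side is at most $Cr^3$. Thus $\alpha$ passes the test. For any larger $\alpha'\in\mathcal A$, the left side is

$$\|F_k\|^2-\alpha'F_k^TSF_k+O(\lambda r^2)=(1-\alpha'/\alpha)\|F_k\|^2+O(\lambda r^2)<0.$$

Hence $\alpha_k=\alpha$, and the claim is proved.

During these iterations $g_k\ne0$ and $\|F_k\|\ge r\|Av\|/2>\varepsilon$, so the algorithm does not stop. Since $\sigma_k\le C\lambda$, there are at least $c\lambda^{1/m-1}$ of them. □

**Remark 2.10** If $A$ is symmetric, then $h'_{\alpha,f}(0)=-2f^TA(I-\alpha A)^2f<0$. Hence $m(A)\le1$ and $N(\varepsilon)=O(\log^2(1/\varepsilon))$. Under our conditions, a polynomial iteration count therefore requires a nonsymmetric Jacobian.

## 3 Worst-case examples of monotone operator equations

Let $\mathcal P$ be the open set of $n\times n$ matrices with positive definite symmetric part. Let $\mathcal G$ consist of those $A\in\mathcal P$ that satisfy Condition 2.3 and $m(A)\le n-1$.

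**Lemma 3.1** *The set $\mathcal G$ is open and has full Lebesgue measure in $\mathcal P$.*

*Proof* A stepsize with $\alpha\|A\|<1$ imposes no restriction, so locally only finitely many stepsizes matter. Fix one of them. Condition 2.3 fails on a proper algebraic set. The matrices having a contact of order at least $n$ form a closed set, by compactness of the unit sphere. It remains to show that this closed set is null.

Let $A_0$ have distinct eigenvalues $\lambda_i$ with $\alpha(\lambda_i+\lambda_j)\notin\{1,2\}$ for all $i,j$. Almost every matrix has this property. Then $G_0=-A_0(I-\alpha A_0)$ has distinct eigenvalues, and hence finitely many invariant subspaces.

Let $V$ be an invariant subspace of dimension $d\ge1$, and let $f$ be a cyclic vector for $G_0$ on $V$. Choose linear forms $\ell_0,\dots,\ell_{d-1}$ dual to $f,G_0f,\dots,G_0^{d-1}f$. Along the curve $e^{sG_0}f$, the quadratic form $\ell_0\ell_j$ vanishes to order exactly $j$. Thus vanishing to order at least $d$ imposes $d$ independent linear conditions on a quadratic form.

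The space of quadratic forms has dimension $D=n(n+1)/2$. The pairs consisting of a unit cyclic vector of $V$ and a form satisfying these conditions make up a manifold of dimension $(d-1)+(D-d)<D$. Its projection to the space of forms is null. Every nonzero vector is cyclic in some $V$. Hence almost every form has only contacts of order at most $n-1$ with the flow of $G_0$.

For $A=TA_0T^{-1}$, the substitution $f=Tf_0$ turns Definition 2.4 into the contact problem for $G_0$ and the form

$$f_0\mapsto f_0^TW(I-\alpha A_0)f_0,\qquad W=T^TT.$$

Since $\alpha(\lambda_i+\lambda_j)\ne2$, the Lyapunov map from symmetric matrices $W$ to these forms is a linear isomorphism. The map $T\mapsto T^TT$ is a submersion on the invertible matrices. So, for almost every $T$, the matrix $TA_0T^{-1}$ has no contact of order at least $n$.

By Fubini's theorem, there is a single $T$ for which this holds for almost every $A_0$. Conjugation by $T$ preserves null sets, and the result follows. □

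We next construct a contact of order $n-1$ that persists under perturbation and can be reached from far away through the region where the form is positive.

**Lemma 3.2** *Let $n\ge3$. There are a skew-symmetric matrix $J$, a symmetric matrix $\Sigma$, and a unit cyclic vector $f$ of $G_0=J+J^2$ such that, with $f(s)=e^{sG_0}f$:*

1. *the function $f(s)^T\Sigma f(s)$ is positive for $s<0$ and vanishes at $0$ to order exactly $n-1$;*
2. *the eigenvalues of $G_0$ with least real part correspond to a plane $V$, on which $\Sigma$ is positive definite and $J$ is nonsingular;*
3. *every pair $(G,\Sigma')$ close to $(G_0,\Sigma)$ has a contact of order $n-1$ at a unit vector, which tends to $f$ as the pair tends to $(G_0,\Sigma)$.*

*Proof* Let $J$ be the direct sum of a fixed skew-symmetric matrix of order $n-2$ with distinct eigenvalues and the block $\begin{pmatrix}0&-\omega\\ \omega&0\end{pmatrix}$, where $\omega$ is large. Let $V$ be the plane of this block. Then $G_0$ is normal and has distinct eigenvalues: $n-2$ fixed ones, and $\xi_\pm=-\omega^2\pm i\omega$.

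Choose a unit cyclic vector $f$. Let $\ell_0,\dots,\ell_{n-1}$ be dual to $f,\dots,G_0^{n-1}f$, and put

$$\mathcal K=\ker\ell_{n-2}\cap\ker\ell_{n-1}=\{P(G_0)f:\deg P\le n-3\}.$$

A nonzero polynomial of this degree cannot vanish at the $n-2$ fixed eigenvalues, so $\mathcal K\cap V=\{0\}$.

We claim that $f(s)\notin\mathcal K$ for $s<0$. Otherwise, a polynomial $P$ of degree at most $n-3$ agrees with $e^{s\xi}$ at all $n$ eigenvalues.

- If $|s|\omega\le1$, then $\operatorname{Re}e^{s\xi}>0$ on the convex hull of the eigenvalues. By the Hermite–Genocchi formula, the divided difference of $e^{s\xi}$ of order $n-1$ is nonzero, whereas that of $P$ is zero.
- If $|s|\omega>1$, put $x=|s|\omega^2>\omega$. For large $\omega$, Newton's interpolation formula at the fixed eigenvalues gives $|P(\xi_+)|\le e^{x/2}(1+2x)^n<e^x=|e^{s\xi_+}|$.

Both cases are impossible, which proves the claim.

Let $\Sigma$ represent the quadratic form

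$$(-1)^{n-1}\ell_0\ell_{n-1}+\nu(\ell_{n-2}^2+\ell_{n-1}^2),\qquad\nu>0.$$

We have $\ell_j(f(s))=s^j/j!+O(s^n)$ and $2(n-2)\ge n-1$. Hence the form vanishes along $f(s)$ to order exactly $n-1$, and it is positive on an interval $[-s_0,0)$ independent of $\nu$.

As $s\to-\infty$, the direction of $f(s)$ approaches $V$. By the claim and compactness, $\ell_{n-2}^2+\ell_{n-1}^2$ has a positive lower bound on the unit circle of $V$ and on the vectors $f(s)/\|f(s)\|$ with $s\le-s_0$. Assertions 1 and 2 follow for large $\nu$.

Finally, replace $f$ by $f+\sum_{i=1}^{n-1}x_iG_0^if$. Send $x\in\mathbb R^{n-1}$ to the derivatives of orders $0,\dots,n-2$, at $s=0$, of the form along the corresponding flow line. When $\nu=0$, the partial derivative of this function of $s$ with respect to $x_i$, at $x=0$, vanishes to order exactly $n-1-i$. The Jacobian of the map is then nonsingular. Its determinant is a polynomial in $\nu$, so it is also nonzero for all large $\nu$. The implicit function theorem gives assertion 3. □

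**Theorem 3.3** *Let $n\ge3$, and fix any admissible parameters of Algorithm 1.*

1. *Under Conditions 2.1 and 2.2, $N(\varepsilon)=O(\varepsilon^{-(n-2)/(n-1)})$ whenever $A$ belongs to the open set $\mathcal G$ of full measure.*
2. *There is a nonempty open set $\mathcal U\subset\mathcal G$ such that, under the same conditions, $N(\varepsilon)=\Theta(\varepsilon^{-(n-2)/(n-1)})$ whenever $A\in\mathcal U$.*
3. *Let $A\in\mathcal U$, $\vartheta(w)=Aw$ and $B=\mathbb R^n$, and fix a sufficiently small $r_0>0$. For every sufficiently small $\varepsilon$, some starting point with $\|\vartheta(w_0)\|=r_0$ requires at least $c\,\varepsilon^{-(n-2)/(n-1)}$ iterations.*

*Proof* Assertion 1 follows from Theorem 2.9 and Lemma 3.1.

Replacing $(\vartheta,\varpi,\varepsilon)$ by $(\varpi\vartheta,1,\varpi\varepsilon)$ leaves the iterates unchanged. We may therefore assume that $\varpi=1$, and we use $\alpha=1$. With $J$ and $\Sigma$ from Lemma 3.2 and a small $\delta>0$, put

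$$\mathcal U=\{A\in\mathcal G:\|A-(I+J-\delta\Sigma)\|<\delta^2\}.$$

This set is open and nonempty by Lemma 3.1. For $A\in\mathcal U$,

$$G=A^2-A=G_0+O(\delta),\qquad\Sigma_A:=(I-S)/\delta=\Sigma+O(\delta).$$

Lemma 3.2 gives a contact of order $m=n-1$ at a unit vector $f_A$ close to $f$. Hence $m(A)=n-1$, and assertion 2 follows from Theorem 2.9.

For assertion 3, we use a degree argument to steer a continuous auxiliary iteration to $f_A$. We then show that it agrees with Algorithm 1 for long enough. In Steps 1–3, the constants do not depend on $\delta$ or $\lambda$.

*Step 1: the auxiliary iteration.* Choose $b>0$ such that $\|Jv\|^2\ge3b\|v\|^2$ on $V$ and on $\{f(s):s\le0\}$. This is possible because each $f(s)$ is cyclic and its direction approaches $V$. Let $\lambda>0$ be small. Starting from $F\ne0$ and $e=0$, iterate

$$g=F-A(F+e),\qquad q=g^T(F+e),$$

$$\sigma=\max\left\{\delta\lambda,\ \frac{\eta q}{\max\{\|g\|^2,b\|F\|^2\}}\right\},\qquad F^+=F-\sigma Ag,\tag{14}$$

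and update $e$ by (4). These formulas are continuous and positively homogeneous. Put

$$y=F^T\Sigma_AF/\|F\|^2,\qquad Y=\max\{y,\lambda\}.$$

We claim that $\|e\|\le C_3\delta Y\|F\|$ at every step, if $C_3$ is large and $\delta$ is small. Suppose this holds at one step. Since $q=\delta(F+e)^T\Sigma_A(F+e)-\|e\|^2$, we get

$$\big|q/\|F\|^2-\delta y\big|\le\delta Y/2,\qquad\sigma\le C\delta Y,\tag{15}$$

with $C$ independent of $C_3$. Hence $\|F^+-F\|\le C\delta Y\|F\|$ and $Y^+=(1+O(\delta))Y$. By (4) and (5), $\|e^+\|\le(\theta C_3+C)\delta Y\|F\|$, which proves the claim at the next step.

Join successive values of $F$ linearly, giving each edge the duration $\sigma$. The resulting path exists for all $s\ge0$, never vanishes, and satisfies

$$F'(s)=GF(s)+O\big(\delta Y(s)\|F(s)\|\big).\tag{16}$$

*Step 2: choosing the starting point.* Define a clock by

$$\chi(s)=\int_0^s\max\{b,-(\log\|F\|)'\}.$$

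For $p\ge0$, let $\Psi_p$ send a unit initial vector to the direction of its path at the time when $\chi=p$. Since $\sigma\ge\delta\lambda$ and $\chi'\ge b$, this map is jointly continuous in $p$ and the initial vector. Also, $\Psi_0$ is the identity. Every $\Psi_p$ therefore has degree one and maps the unit sphere onto itself.

Take $p=\log(r_0/(2\varepsilon))$. By homogeneity, there is a path with $\|F(0)\|=r_0$ whose direction is $f_A$ at the time $\bar s$ when $\chi=p$.

*Step 3: following the path backwards.* Put $x=\bar s-s$. Choose a narrow cone

$$\mathcal C=\{v:\|P_{V^\perp}v\|\le\kappa\|P_Vv\|\}$$

on which $v^T\Sigma v\ge c\|v\|^2$ and $\|Jv\|^2\ge2b\|v\|^2$. Fix $x_1>0$ such that $f(-x_1)$ is interior to $\mathcal C$.

For small $\delta$, (16) keeps the direction of the path close to that of $f(-x)$ when $x\le x_1$. On the boundary of $\mathcal C$, the backward flow of the normal matrix $G_0$ decreases $\|P_{V^\perp}v\|/\|P_Vv\|$ at a rate bounded below. An $O(\delta)$ perturbation preserves this property. Hence the path stays in $\mathcal C$ for $x\ge x_1$, and $y\ge c$ there.

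Along the whole path we therefore have $\|JF\|^2\ge2b\|F\|^2$. This gives $\|g\|^2\ge b\|F\|^2$ and

$$-(\log\|F\|)'=\|JF\|^2/\|F\|^2+O(\delta)\ge b.$$

Thus $\|F\|$ decreases from $r_0$ to exactly $2\varepsilon$. Moreover, $\bar s\to\infty$ as $\varepsilon\to0$, because $\chi'$ is bounded.

For $0\le x\le x_1$, variation of constants in (16) gives

$$y=\frac{(e^{-xG}f_A)^T\Sigma_Ae^{-xG}f_A}{\|e^{-xG}f_A\|^2}+O\left(\delta\int_{\bar s-x}^{\bar s}Y\right).$$

By Lemma 3.2, the first term is $\asymp x^m$, uniformly for small $\delta$. Gronwall's inequality gives $Y\le C(\lambda+x^m)$. Substituting this bound into the error term, we obtain

$$y\asymp x^m\qquad(\lambda^{1/m}\le x\le x_1).\tag{17}$$

*Step 4: comparison with Algorithm 1.* Now fix $\delta$. Put $x_\lambda=C_4\lambda^{1/m}$ with $C_4$ large. By (15), (17) and the bound $y\ge c$ in $\mathcal C$, every vertex with $x\ge x_\lambda$ satisfies

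$$y\ge\lambda,\qquad q\ge\delta y\|F\|^2/2,\qquad\sigma=\eta q/\|g\|^2.$$

At such a vertex, the first trial stepsize $\alpha=1$ passes (3) provided that $\delta y\ge C\|F\|$. For $x\ge x_1$, this holds if $r_0$ is small enough. For $x_\lambda\le x\le x_1$ we have $\|F\|\le C\varepsilon$, so it holds if $\lambda=\Lambda\varepsilon$ with a large constant $\Lambda$.

All these steps are therefore steps of Algorithm 1 started at $w_0=A^{-1}F(0)$, and their residuals exceed $\varepsilon$. By (15) and (17), every edge meeting $x_\lambda\le x\le2x_\lambda$ has duration at most $C\lambda$. Crossing this interval takes at least $c\lambda^{1/m-1}\asymp\varepsilon^{-(n-2)/(n-1)}$ iterations. □

**Example 3.4** The exceptional set in Theorem 3.3 cannot be omitted. Take the parameters used in the experiments of [1], namely $\varpi=1$, $\eta=1.8$, $\rho=0.8$, $\mu=1.3$ and $t=10^{-4}$. Let $B=\mathbb R^3$ and $\vartheta(w)=Aw$, where

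$$A=\begin{pmatrix}2&-3/2&0\\3/2&2&0\\0&0&1/2\end{pmatrix}.$$

Conditions 2.1–2.3 hold. For $\alpha=1$ we have $M=\operatorname{diag}(-1,-1,1/2)$, and $e^{sG}$ is $e^{-s/4}$ times a rotation about the third axis. Hence $h_{1,f}\equiv0$ for $f=(1,0,\sqrt2)^T$. Theorem 2.9 gives $N(\varepsilon)=\Theta(1/\varepsilon)$, although $A$ is normal and has condition number $5$.

## 4 Conclusion

Under Conditions 2.1–2.3, the convergence theorem for MFRDF can be strengthened to an $O(1/\varepsilon)$ iteration bound, which a $3\times3$ linear system attains. For almost every Jacobian in dimension $n\ge3$, the exponent drops to $(n-2)/(n-1)$. An open set of linear systems shows that it cannot drop further, for any choice of the parameters. When the order of contact is at least two, it determines the exact exponent of the individual equation.

The lower bounds are worst cases over starting points, and we do not claim that a single infinite run attains them. For orders zero and one we have proved upper bounds only.
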